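# Sub-Nyquist USF Spectral Estimation at the Limit: $3K+1$ Modulo Samples Identify Real Signals with $K$ Non-Colliding Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Zhu and Bhandari recover $K$ frequencies from $6K+4$ modulo samples, taken by four channels at an arbitrarily low rate. We determine how far this count can be lowered. Consider real signals made of at most $K$ complex exponentials ($K$ even) whose frequencies are nonzero and remain distinct after aliasing. Amplitudes and bandwidth are unrestricted. We prove that, for almost every choice of three delays, $3K+1$ noiseless modulo samples identify all such signals: three uniform channels take $K$ samples each, and a fourth takes one. The channels share an arbitrary sampling period and may share one folding threshold. The count is optimal, since any $3K$ samples at prescribed times and thresholds confuse two such signals. Moreover, no channel of an optimal scheme can hold the $2K$ samples used by Prony's method. Our proof instead combines functional transcendence with a non-archimedean power-sum inequality. It establishes uniqueness, and does not give an efficient or noise-robust decoder.

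**Index Terms.** Identifiability, lower bounds, multi-channel architecture, spectral estimation, sub-Nyquist sampling, unlimited sampling.

## I. Introduction

Sub-Nyquist sampling replaces one fast converter by a few slow ones and relies on signal structure to undo the aliasing. Its basic test case is the sinusoidal model

$$
g(t)=\sum_{k=0}^{K-1}c_ke^{\jmath\omega_kt}. \tag{1}
$$

Prony's method finds the aliased frequencies from $2K$ uniform samples, and a delayed sequence of samples then identifies the true ones [1], [2].

**The Unlimited Sensing Framework.** In the USF [3], the input is reduced modulo $2\lambda$ before it is sampled. This prevents saturation, but leaves an unknown integer in each sample. For a signal such as (1), it is natural to ask how many samples determine these integers and the frequencies together.

**Related Works.** The single-channel method of [4] needs oversampling and a sample count that grows with the amplitude. Guo, Zhu and Bhandari [1] removed both requirements, using four channels, two thresholds with irrational ratio, and $6K+4$ samples. They left open whether this guarantee can be tightened. Pavlicek, Guo and Bhandari [5] reached $6K$, the smallest published count of this kind that we know of. Both works give explicit algorithms. Asynchronous channels are treated in [6] for bandlimited signals of bounded amplitude.

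Sharp or nearly sharp counts are known when each measurement can be chosen freely. For $s$-sparse vectors, $2s+1$ modulo measurements are necessary and sufficient [7]. Without folding, $2d+1$ generic measurements identify an analytic model with $d$ parameters [8], [9]. A real signal (1) has $3K/2$ parameters, which suggests $3K+1$. However, those arguments spend a new generic parameter on every sample. Four channels with a given period offer only three delays, however large $K$ is.

**Technical Challenges and Motivation.** The methods of [1], [5] unfold the samples and then apply Prony's method. We show that an optimal scheme has no channel long enough for that, so its channels must be analyzed jointly. Counting equations does not suffice, because they can be dependent:

- A signal whose period divides the delays looks the same in several channels.
- A frequency of one candidate signal can alias onto a frequency of another and cancel it in a whole channel.
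- The frequencies of an ambiguous pair may depend on the delays and satisfy arbitrary rational relations.

All of these possibilities must be controlled with no samples to spare.

**Contributions.** Our results concern noiseless samples of real signals with nonzero frequencies that remain distinct after aliasing.

- **C1: Sampling theorem.** For almost all delays, four channels with $K$, $K$, $K$ and $1$ samples identify every such signal, for any given period and thresholds (Theorem 1).
- **C2: Matching lower bound.** No non-adaptive scheme with $3K$ samples does so, even if the frequencies lie in a known narrow band (Theorem 2).
- **C3: Limits on the architecture.** An optimal scheme has at most $3K/2$ samples in any channel, and two channels with the given period never suffice (Theorem 3).

**Notation.** We write $\mathbb I_N=\{0,\dots,N-1\}$, and $\mathscr M_\lambda(x)$ for the representative of $x$ modulo $2\lambda$ in $[-\lambda,\lambda)$. We put $\partial_i=\partial/\partial\tau_i$ and $(\sigma_0,\sigma_1,\sigma_2)=(0,1,\sqrt2)$. An absolute value is non-archimedean if $|x+y|\le\max(|x|,|y|)$. Throughout, $\mathbb F$ is an algebraically closed field of characteristic zero, complete for a nontrivial non-archimedean absolute value. For $G\in\mathbb F[z]$, $\|G\|$ is the largest absolute value of a coefficient. This norm is multiplicative.

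## II. Sub-Nyquist USF Spectral Estimation with $3K+1$ Samples

**Problem Statement.** Fix an even $K\ge2$ and a sampling period $T>0$. Let $\mathcal S_K$ be the set of real-valued signals (1) with at most $K$ terms, whose frequencies are real and nonzero and whose *nodes* $e^{\jmath\omega_kT}$ are pairwise distinct. As in [1], $K$ counts complex exponentials, so there are at most $K/2$ real sinusoids. A set of samples *identifies* $\mathcal S_K$ if no two signals in $\mathcal S_K$ give the same samples.

The proof in [1] also needs these conditions on the frequencies. Its finite differences erase a constant term, and its Prony step assigns one frequency to each node.

**The Sensing Pipeline.** With $\tau_0=0$ and delays $\tau_1,\tau_2,\tau_3$, we record

$$
y_i[n]=\mathscr M_{\lambda_i}\big(g(nT+\tau_i)\big)\quad(i\in\mathbb I_3,\ n\in\mathbb I_K),\qquad y_3=\mathscr M_{\lambda_3}\big(g(\tau_3)\big). \tag{2}
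$$

**Reduction to a Difference Signal.** Rescale time so that $T=1$. If distinct $g,h\in\mathcal S_K$ give the same samples, their difference is

$$
f(t)=\sum_{k\in\mathbb J}c_ke^{\jmath\omega_kt},\qquad \mathbb J=\{\pm1,\dots,\pm J\},\quad 1\le J\le K,
$$

with distinct frequencies, $\omega_{-k}=-\omega_k$ and $c_{-k}=\overline{c_k}$. Put $u_k=e^{\jmath\omega_k}$. Each of $g,h$ contributes at most one frequency to a node, so

$$
c_k\ne0,\qquad u_{-k}=1/u_k\ne u_k,\qquad\text{no three of the }u_k\text{ are equal}. \tag{3}
$$

Equality of the samples means that

$$
f(n+\tau_i)=m_{i,n}\in2\lambda_i\mathbb Z\quad(i\in\mathbb I_3,\ n\in\mathbb I_K),\qquad f(\tau_3)=m_3\in2\lambda_3\mathbb Z. \tag{4}
$$

Given integers $a_0=0,a_1,a_2$, define $\gamma_{k,i}=e^{\jmath(\tau_i-a_i)\omega_k}$. The first $3K$ equations become

$$
\sum_{k\in\mathbb J}c_k\,\gamma_{k,i}\,u_k^{\,a_i+n}=m_{i,n},\qquad i\in\mathbb I_3,\ n\in\mathbb I_K. \tag{5}
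$$

**Overview of the Strategy.** We treat the $\gamma_{k,i}$ as coefficients, which makes (5) an algebraic system in $(u,c)$. This leaves two sub-problems, both solved in Section III. The first is to show that the coefficients can be given convenient sizes.

**Proposition 1 (Freezing the delays).** *Let $\mathcal G$ be the field of meromorphic germs in $(\tau_1,\tau_2,\tau_3)$ at a point. Let $\omega_k$, $k\in\mathbb J$, be distinct holomorphic germs, let $\Phi\subset\mathcal G$ be finite, and let $\Delta\ge1$. There are integers $a_1\ge\Delta$ and $a_2\ge a_1+\Delta$ for which the field $\mathcal E$ generated over $\mathbb C$ by the $\gamma_{k,i}$ has the following properties.*

*(a) It has a non-archimedean absolute value with $\log|\gamma_{k,i}|=\sigma_iq_k$, where the $q_k$ are distinct real numbers.*

*(b) Every $\phi\in\Phi$ that is algebraic over $\mathcal E$ satisfies $\partial_3\phi=0$.*

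The second is to show that coefficients of these sizes leave no continuous family of solutions.

**Proposition 2 (Finiteness).** *There is a number $\Delta=\Delta(K)$ with the following property. Let $J\le K$, and let $a_0=0$, $a_1\ge\Delta$ and $a_2\ge a_1+\Delta$ be integers. Let $\gamma_{k,i}\in\mathbb F^*$ satisfy $\gamma_{k,0}=1$, $\gamma_{-k,i}=1/\gamma_{k,i}$ and $\log|\gamma_{k,i}|=\sigma_iq_k$, with distinct $q_k$. Then, for any $m_{i,n}\in\mathbb F$, the system (3), (5) has finitely many solutions $(u,c)$ over $\mathbb F$.*

Together they give the sampling theorem.

**Theorem 1.** *Let $K\ge2$ be even and let $T,\lambda_0,\dots,\lambda_3>0$ be arbitrary. For Lebesgue-almost every $(\tau_1,\tau_2,\tau_3)\in\mathbb R^3$, the $3K+1$ samples (2) identify $\mathcal S_K$.*

*Proof.* There are countably many choices of $J$ and of the right-hand sides in (4). Fix one. It suffices to show that the delays for which some $f$ satisfies (3) and (4) form a null set. Suppose that they do not.

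**i) An analytic family of ambiguities.** Distinctness of the frequencies and the inequalities in (3) are open conditions. So the solutions $(\omega,c,\tau)$ form a real-analytic subset of an open set, and hence a countable union of analytic manifolds. By Sard's theorem, the projection to $\tau$ is a submersion at some point of one of these manifolds. A local section gives analytic functions $\omega_k(\tau),c_k(\tau)$ that satisfy (3) and (4) on a ball. We regard them as holomorphic germs at its center.

**ii) The family does not depend on $\tau_3$.** Apply Proposition 1 with $\Delta=\Delta(K)$ and $\Phi=\{u_k,c_k:k\in\mathbb J\}$. The absolute value on $\mathcal E$ is nontrivial, and extends to a complete algebraically closed field $\mathbb F\supset\mathcal E$.

The system (3), (5) is defined over $\mathcal E$. By Proposition 2 it has finitely many solutions over $\mathbb F$. It is therefore zero-dimensional, and its solutions in any extension of $\mathcal E$ are algebraic over $\mathcal E$. This applies to our germs. Proposition 1(b) gives $\partial_3c_k=\partial_3u_k=0$, and hence $\partial_3\omega_k=0$.

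**iii) The last sample.** Hold $\tau_1,\tau_2$ fixed. By ii), one and the same signal $f$ satisfies $f(\tau_3)=m_3$ for all $\tau_3$ in an interval. Thus $f$ is constant. This is impossible, since its frequencies are distinct and nonzero and its amplitudes are nonzero. ∎

The exceptional set of delays does not depend on the signal. The thresholds may all be equal, and the delays may be arbitrarily small or large. With large delays, a single modulo converter can acquire (2) in successive bursts, without ever taking two samples less than $T$ apart.

## III. Solving the Two Sub-Problems

### A. Sub-Problem: Freezing the Delays

We use the method behind Ax's theorem [10]. Bays, Kirby and Wilkie [11] applied that theorem to generic powers, and step ii) below is a differential form of their idea.

Let $\Omega$ be the $\mathcal G$-vector space of Kähler differentials of $\mathcal G$ over $\mathbb C$. Elements of $\mathcal G$ are algebraically independent exactly when their differentials are linearly independent. These differentials record only algebraic relations, so $\mathrm de^x$ need not equal $e^x\mathrm dx$. Each $\partial_i$ defines a linear functional on $\Omega$ by $\mathrm d\phi\mapsto\partial_i\phi$. We use one published fact [12, Prop. 4]:

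> If $\beta_1,\dots,\beta_p\in\mathbb C$ are linearly independent over $\mathbb Q$, and $\sum_j\beta_j\,\mathrm dY_j/Y_j=\mathrm dZ$ with $Y_j\in\mathcal G^*$ and $Z\in\mathcal G$, then every $Y_j$ lies in $\mathbb C$.

*Proof of Proposition 1.* Let $X$ be the $\mathbb Q$-span of all $\omega_k$, $\tau_1\omega_k$ and $\tau_2\omega_k$. Define $\mathcal G$-linear maps $\Lambda,\Theta:\mathcal G\otimes_{\mathbb Q}X\to\Omega$ by

$$
\Lambda(1\otimes x)=\frac{\mathrm de^{\jmath x}}{e^{\jmath x}},\qquad \Theta(1\otimes x)=\Lambda(1\otimes x)-\jmath\,\mathrm dx .
$$

The functionals $\partial_1,\partial_2,\partial_3$ vanish on the image of $\Theta$.

**i) The kernel of $\Theta$ is $\mathcal G\otimes(X\cap\mathbb C)$.** This step is Ax's argument. Let $x_1,x_2,\dots$ be a basis of $X$ modulo $X\cap\mathbb C$, and put $\theta_l=\Theta(1\otimes x_l)$. We must show that the $\theta_l$ are independent.

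The Lie derivative $\phi\,\mathrm d\psi\mapsto(\partial_i\phi)\,\mathrm d\psi+\phi\,\mathrm d(\partial_i\psi)$ annihilates each $\theta_l$. Suppose that $\sum b_l\theta_l=0$ is a shortest nontrivial relation, with one coefficient equal to $1$. Its Lie derivatives are shorter relations, so all $b_l$ are constants.

Write $b_l=\sum_jn_{lj}\beta_j$ with integers $n_{lj}$ and $\mathbb Q$-independent $\beta_j$. The quoted fact, applied to $Y_j=\exp(\jmath\sum_ln_{lj}x_l)$, shows that $\sum_ln_{lj}x_l$ is constant for each $j$. Hence all $n_{lj}$ vanish, a contradiction.

**ii) Independence at the true delays.** For $a=(a_1,a_2)\in\mathcal G^2$, let $W(a)$ be the $\mathcal G$-span of

$$
\xi_{k,i}(a)=1\otimes\tau_i\omega_k-a_i\otimes\omega_k,\qquad k\in\mathbb J,\ i=1,2.
$$

Take first $a=\tau:=(\tau_1,\tau_2)$. The product rule gives

$$
\Lambda\xi_{k,i}(\tau)=\Theta\xi_{k,i}(\tau)+\jmath\,\omega_k\,\mathrm d\tau_i. \tag{6}
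$$

In particular, $\partial_3$ vanishes on $\Lambda W(\tau)$.

We claim that $\Lambda$ is injective on $W(\tau)$. Let $\xi\in W(\tau)$ satisfy $\Lambda\xi=0$. By (6), $\Theta\xi$ is a combination of $\mathrm d\tau_1$ and $\mathrm d\tau_2$. Applying $\partial_1$ and $\partial_2$ shows that $\Theta\xi=0$. By i), $\xi=\sum_l\phi_l\otimes z_l$ with $\mathbb Q$-independent constants $z_l$.

These constants are also independent over $\mathbb Q(\tau)$. So for each $l$ there is a $\mathbb Q(\tau)$-linear map $\chi_l:\mathcal G\to\mathbb Q(\tau)$ that sends $z_l$ to $1$ and the other $z_{l'}$ to $0$. The map $\phi\otimes x\mapsto\phi\chi_l(x)$ annihilates every $\xi_{k,i}(\tau)$ and sends $\xi$ to $\phi_l$. Hence $\xi=0$.

**iii) Passage to integer delays.** Put $d=\dim W(\tau)$. In a basis of $X$, the coordinates of $\xi_{k,i}(a)$ are polynomials in $a$ with rational coefficients. Since $\tau_1,\tau_2$ are algebraically independent, $\dim W(a)\le d$ for every $a$.

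By ii), the forms $\Lambda\xi_{k,i}(a)$ have rank $d$ at $a=\tau$. If $\phi\in\Phi$ and $\partial_3\phi\ne0$, adjoining $\mathrm d\phi$ raises this rank to $d+1$. Each of these finitely many statements is witnessed by a nonzero minor, which is a polynomial in $a$ over $\mathcal G$. Consequently, for $a$ outside the zero set of a nonzero polynomial,

$$
\Lambda\text{ is injective on }W(a),\qquad \mathrm d\phi\notin\Lambda W(a)\ \text{ for all }\phi\in\Phi\text{ with }\partial_3\phi\ne0. \tag{7}
$$

Choose a $\mathbb Q(\tau)$-linear map $\chi:\mathcal G\to\mathbb Q(\tau)$ for which the rational functions $\chi(\omega_k)$ are distinct. Then choose integers $a_1\ge\Delta$ and $a_2\ge a_1+\Delta$ such that (7) holds and the values $q_k=\chi(\omega_k)(a)$ are defined and distinct. This is possible because no nonzero polynomial vanishes at all integer pairs in that region.

Now $\Lambda\xi_{k,i}(a)=\mathrm d\gamma_{k,i}/\gamma_{k,i}$. The differential of any element algebraic over $\mathcal E$ lies in the span of these forms, so (7) proves (b).

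**iv) The absolute value.** Let $X_a$ be the additive group generated by the $(\tau_i-a_i)\omega_k$, and let $x_1,\dots,x_d$ be a basis of it. By (7), the generators $e^{\jmath x_1},\dots,e^{\jmath x_d}$ of $\mathcal E$ are algebraically independent. The additive map

$$
\psi(x)=\big[(\partial_1+\sqrt2\,\partial_2)\chi(x)\big](a)
$$

sends $(\tau_i-a_i)\omega_k$ to $\sigma_iq_k$. For finite sums with complex coefficients, set

$$
\Big|\sum_{x\in X_a}b_xe^{\jmath x}\Big|=\max_{b_x\ne0}e^{\psi(x)} .
$$

This is a weighted Gauss norm on a Laurent polynomial ring. It is multiplicative and extends to $\mathcal E$, which proves (a). ∎

### B. Sub-Problem: Finiteness of the Frozen System

We begin with an ultrametric substitute for Rolle's theorem. Its proof uses a counting device from tropical geometry, in which one removes marked points from a tree and counts the ends of the pieces [13].

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_p\in\mathbb F$ be distinct, let $\mathbf e_1,\dots,\mathbf e_p\in\mathbb R^3$, and put $\mathbf L(z)=\sum_l\mathbf e_l\log|z-\zeta_l|$ for $z\ne\zeta_1,\dots,\zeta_p$. Let $\ell$ be a linear functional that vanishes on no nonzero subset sum of the $\mathbf e_l$. Then $\mathbf L$ takes at most $p$ values in each plane $\{\ell=b\}$.*

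*Proof.* Form the tree of pairs $(\zeta_l,R)$, $0<R<\infty$, identifying $(\zeta_l,R)$ with $(\zeta_j,R)$ when $|\zeta_l-\zeta_j|\le R$. Measure length by $\log R$. The tree has no leaves and has $p+1$ ends, namely the $\zeta_l$ and $\infty$. Define $\mathbf L$ on it by

$$
\mathbf L(\zeta,R)=\sum_l\mathbf e_l\log\max(R,|\zeta-\zeta_l|).
$$

If $\zeta$ is a point among the $\zeta_l$ nearest to $z$, then $\mathbf L(z)=\mathbf L(\zeta,|z-\zeta|)$. So it suffices to count values on the tree.

Along each edge, the slope of $\mathbf L$ is a subset sum of the $\mathbf e_l$. At each vertex, the outgoing slopes add up to zero. Hence $\ell\circ\mathbf L$ obeys the maximum principle, and $\mathbf L$ is constant on any segment on which $\ell\circ\mathbf L$ is constant.

Mark $p'$ points at which $\ell\circ\mathbf L=b$ and the values of $\mathbf L$ are distinct. Removing them leaves at least $p'+1$ components. A component without an end would be a bounded subtree whose leaves, at least two, are marked. By the maximum principle, $\ell\circ\mathbf L$ and hence $\mathbf L$ would be constant on it, which is impossible. Every component thus contains an end, and $p'\le p$. ∎

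The next lemma is the core of the proof. Like Turán's power-sum inequalities [14], it bounds amplitudes by samples. Each channel here has only half as many samples as nodes. The missing information comes from a relation among the channels, similar to zero flipping in phase retrieval [15].

**Lemma 2.** *Let $u_k\in\mathbb F^*$, $k\in\{\pm1,\dots,\pm N\}$, be distinct with $u_{-k}=1/u_k$. Let $a_0=0$, $a_1\ge2N$ and $a_2$ be integers. Suppose that $x_{k,i}\in\mathbb F^*$, $i\in\mathbb I_3$, satisfy*

$$
x_{k,i}x_{-k,i}=x_{k,0}x_{-k,0},\qquad \log|x_{k,i}/x_{k,0}|=a_i\log|u_k|+\sigma_iq_k, \tag{8}
$$

*with distinct real $q_k$. Let $U$ be the largest of all $|u_k|$ and $|u_k-u_l|^{-1}$, $k\ne l$. Then*

$$
\max_{k,i}|x_{k,i}|\le U^{C}\max_{i\in\mathbb I_3,\ n\in\mathbb I_N}\Big|\sum_kx_{k,i}u_k^n\Big|, \tag{9}
$$

*where $C$ depends only on $N$.*

It is essential that $C$ does not depend on $a_1,a_2$.

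*Proof.* Scale so that $\max|x_{k,i}|=1$, and let $\epsilon$ be the maximum on the right of (9). Note that $U\ge1$. We write $\alpha\lesssim\beta$ if $\alpha\le U^{C'}\beta$ with $C'$ depending only on $N$. Assume that $\epsilon<U^{-C}$, with $C$ to be chosen.

**i) Three nearly equal polynomials.** Put $P(z)=\prod_k(z-u_k)$ and

$$
G_i(z)=P(z)\sum_k\frac{x_{k,i}}{z-u_k},\qquad F_i(z)=z^{2N-1}G_i(z)G_i(1/z).
$$

Then $G_i(u_k)=P'(u_k)x_{k,i}$, so $\|G_i\|\lesssim1\lesssim\max_i\|G_i\|$. Also $\|F_i\|=\|G_i\|^2$. By (8),

$$
F_0(u_k)=F_1(u_k)=F_2(u_k)\ne0\quad\text{for all }k. \tag{10}
$$

The expansion of $G_i/P$ at infinity has the sums $\sum_kx_{k,i}u_k^n$ as its coefficients. The coefficients of $z^N,\dots,z^{2N-1}$ in $G_i$ involve only those with $n<N$, and are therefore $\lesssim\epsilon$ in absolute value.

Let $A_i$ be the part of $G_i$ of degree less than $N$, and put $B_i(z)=z^{N-1}A_i(z)A_i(1/z)$. Then $\deg B_i\le2N-2$ and $\|F_i-z^NB_i\|\lesssim\epsilon$. By (10), $|(B_i-B_0)(u_k)|\lesssim\epsilon$ at all $2N$ nodes, so Lagrange interpolation gives $\|B_i-B_0\|\lesssim\epsilon$. With $F=z^NB_0$, we have found $C_1=C_1(N)$ such that

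$$
\|F_i-F\|\le U^{C_1}\epsilon,\qquad \max_i\|F_i\|\ge U^{-C_1}.
$$

Take $C=2C_1+3(4N-2)$. We can then choose $0<\rho<U^{-3}$ with

$$
\|F_i-F\|<\rho^{4N-2}\|F\|,\qquad \|F_i\|=\|F\|\quad(i\in\mathbb I_3). \tag{11}
$$

**ii) Their zeros occupy few balls.** Put $\langle z\rangle=\max(1,|z|)$. On $\mathbb F\cup\{\infty\}$ we use the chordal ultrametric

$$
\delta(z,\zeta)=\frac{|z-\zeta|}{\langle z\rangle\langle\zeta\rangle},\qquad\delta(z,\infty)=\frac1{\langle z\rangle}.
$$

A *ball* will mean a closed ball of radius $\rho$. The balls partition $\mathbb F\cup\{\infty\}$. Since $\rho<U^{-3}$, the points $0$, $\infty$ and the $2N$ nodes lie in different balls.

A nonzero polynomial $G$ of degree at most $M$ is regarded as having $M$ zeros, the missing ones lying at $\infty$. Then

$$
|G(z)|=\|G\|\,\langle z\rangle^M\prod_{\zeta\text{ a zero of }G}\delta(z,\zeta). \tag{12}
$$

We take $M=2N-1$ for $G_i$, and $M=4N-2$ for $F$ and $F_i$.

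By (11), $F,F_0,F_1,F_2$ have equally many zeros in each ball. To see this, move the ball to $\{|z|\le\rho\}$ by an inversion, if needed, and a translation of size at most $1$. These operations preserve the norms. The number of zeros in that ball is the largest $j$ that maximizes $|F^{[j]}|\rho^j$, where $F^{[j]}$ is the $j$th coefficient. The maximum is at least $\rho^{4N-2}\|F\|$, so the perturbation in (11) does not change this index.

The polynomial $F$ has $N$ zeros at $0$, $N$ zeros at $\infty$, and $2N-2$ further zeros. Call a node *crowded* if its ball contains at least two zeros of $F$, and let $s$ be the number of crowded nodes. Let $\mathcal D$ be the set of balls that contain a zero of $F$ and do not contain $\infty$. Counting the ball at $0$, we get

$$
|\mathcal D|\le2N-1-s. \tag{13}
$$

**iii) One representative per ball.** For $D\in\mathcal D$, let $\zeta_D$ be a zero of $F_0$ in $D$, except that $\zeta_D=0$ if $0\in D$. Represent the ball at infinity by $\infty$.

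Let $u$ be an uncrowded node. We claim that every zero of every $F_i$ is at the same chordal distance from $u$ as the representative of its ball. For balls that do not contain $u$, this is the ultrametric inequality. The ball of $u$ contains either no zero, or exactly one zero of each $F_i$. In the second case, compare (12) for $F_i$ and $F_0$ at $u$. By (10) and (11), all other quantities agree and are nonzero, so the remaining distances agree too.

Every zero of $G_i$ is a zero of $F_i$. Let $e_{i,D}$ be the number of zeros of $G_i$ in $D$. By the claim and (12), there are constants $\kappa_i>0$ such that

$$
|G_i(u)|=\kappa_i\prod_{D\in\mathcal D}|u-\zeta_D|^{e_{i,D}}\quad\text{for every uncrowded node }u. \tag{14}
$$

**iv) Too many points in a plane.** Define

$$
\mathbf e_D=\big(\mathbb 1_{0\in D},\ e_{1,D}-e_{0,D},\ e_{2,D}-e_{0,D}\big),\qquad \mathbf L(z)=\sum_{D\in\mathcal D}\mathbf e_D\log|z-\zeta_D| .
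$$

Since $G_i(u_k)/G_0(u_k)=x_{k,i}/x_{k,0}$, equations (8) and (14) give a fixed vector $\mathbf b$ such that, for every uncrowded node,

$$
\mathbf L(u_k)=\mathbf b+(1,a_1,a_2)\log|u_k|+(0,1,\sqrt2)\,q_k .
$$

These $2N-s$ points are distinct, because the $q_k$ are. They lie in one level set of

$$
\ell(z_0,z_1,z_2)=(z_2-a_2z_0)-\sqrt2\,(z_1-a_1z_0).
$$

An integer vector annihilated by $\ell$ is an integer multiple of $(1,a_1,a_2)$. The middle entry of a subset sum of the $\mathbf e_D$ has modulus at most $2N-1<a_1$. So $\ell$ annihilates no nonzero subset sum. Lemma 1 now gives $2N-s\le|\mathcal D|$, contradicting (13). ∎

*Proof of Proposition 2.* Take $\Delta\ge2K$, and suppose that there are infinitely many solutions. Then infinitely many have the same pattern of equalities among the $u_k$. Being a constructible set, these contain an irreducible curve with finitely many points removed. Let $\Gamma$ be its smooth projective model. The $u_k$ and $c_k$ are rational functions on $\Gamma$.

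For each distinct node $w$, put

$$
x_{w,i}=w^{a_i}\sum_{k:\,u_k=w}c_k\gamma_{k,i},\qquad\text{so that}\qquad\sum_wx_{w,i}w^n=m_{i,n}.
$$

Below, $C_2$ and $C_3$ depend only on $K$.

**i) A bound at every point.** Suppose that $2N$ nodes belong to one index each and that $R$ nodes are shared by two indices. Then $N+R=J\le K$, and both sets of nodes are closed under inversion. Let $Q(z)=\sum_lQ_lz^l$ be the monic polynomial whose roots are the shared nodes. Filtering by $Q$ gives

$$
\sum_{w\text{ unshared}}Q(w)\,x_{w,i}\,w^n=\sum_{l=0}^{R}Q_l\,m_{i,n+l},\qquad n\in\mathbb I_N .
$$

The amplitudes $Q(w)x_{w,i}$ satisfy (8). So, if $N\ge1$, Lemma 2 bounds $x_{w,i}$ at the unshared nodes. Subtracting their contribution and inverting an $R\times R$ Vandermonde matrix then bounds $x_{w,i}$ at the shared nodes. Thus, at all but finitely many points of $\Gamma$,

$$
\max_{w,i}|x_{w,i}|\le U^{C_2}\max_{i,n}|m_{i,n}|, \tag{15}
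$$

where $U$ is the largest of all $|w|$ and $|w-w'|^{-1}$, $w\ne w'$.

**ii) The amplitudes have small degree.** For a nonzero rational function $\phi$ on $\Gamma$, let $\deg\phi$ be its number of poles, with multiplicity. Then $\sum_{\pi\in\Gamma}|\operatorname{ord}_\pi\phi|=2\deg\phi$. Put $H=\max_w\deg w$.

Near a point $\pi$ with local parameter $t$, $|\phi|$ is a constant multiple of $|t|^{\operatorname{ord}_\pi\phi}$. Letting $t\to0$ in (15) gives, for each nonzero $x_{w,i}$,

$$
-\operatorname{ord}_\pi x_{w,i}\le C_2\Big(\sum_{w'}|\operatorname{ord}_\pi w'|+\sum_{w'\ne w''}|\operatorname{ord}_\pi(w'-w'')|\Big).
$$

Sum over the poles of $x_{w,i}$, and use $\deg(w'-w'')\le2H$. We obtain

$$
\deg x_{w,i}\le C_3H. \tag{16}
$$

**iii) The nodes have much smaller degree.** Put $\boldsymbol\gamma_k=(\gamma_{k,i})_{i\in\mathbb I_3}$. For $k\ne l$, the three ratios $\gamma_{k,i}/\gamma_{l,i}$ have different absolute values. Hence all $2\times2$ minors of $(\boldsymbol\gamma_k,\boldsymbol\gamma_l)$ are nonzero.

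Fix a node $w$. The vector $(x_{w,i}w^{-a_i})_i$ is a nonzero combination of one or two of the $\boldsymbol\gamma_k$. It therefore satisfies

$$
\beta_0x_{w,0}+\beta_1x_{w,1}w^{-a_1}+\beta_2x_{w,2}w^{-a_2}=0
$$

with nonzero constants $\beta_i$. For a shared node, take the cross product of the two vectors. For an unshared node $u_k$, take $(-2,1/\gamma_{k,1},1/\gamma_{k,2})$.

At every $\pi\in\Gamma$, two of the nonzero terms in this relation have the same order. The $a_i$ are at least $\Delta$ apart, so

$$
\Delta\,|\operatorname{ord}_\pi w|\le\sum_{i:\,x_{w,i}\ne0}|\operatorname{ord}_\pi x_{w,i}| .
$$

Summing over $\pi$ and using (16) gives $\Delta H\le3C_3H$.

Choose $\Delta>3C_3$. Then $H=0$, so the nodes are constant on $\Gamma$. By (16), so are the $x_{w,i}$. The vectors $\boldsymbol\gamma_k$ attached to a node are independent, so the $c_k$ are constant as well. The curve is therefore a single point, a contradiction. ∎

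## IV. Lower Bounds

We now allow any prescribed sampling times, with repetitions, and a separate threshold for each sample.

**Lemma 3.** *Let $S\ge1$ and $N\le3S$. Let $t_1,\dots,t_N\in\mathbb R$ and $\mu_1,\dots,\mu_N>0$, and let $O\subset\mathbb R^S$ be open and nonempty. There is a nonzero signal*

$$
f(t)=\sum_{k=1}^S(\alpha_k\cos\omega_kt+\beta_k\sin\omega_kt),\qquad(\omega_1,\dots,\omega_S)\in O,
$$

*with real coefficients and $f(t_l)\in\mu_l\mathbb Z$ for every $l$.*

*Proof.* Suppose that there are $M$ distinct times, of which $r$ are repeated. Then $M+r\le3S$. We will make $f$ vanish at the repeated times.

**i) Frequencies in general position.** Consider some of the pairs $\{\cos\omega_kt,\sin\omega_kt\}$, together with $\{t\cos\omega_kt,t\sin\omega_kt\}$ for some of the same indices. For almost every $\omega$, each such collection has maximal rank on each subset of the times.

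Indeed, the minors are entire functions of $\omega$, so it suffices to find one complex $\omega$ with this property. For distinct $\omega_k$ on the positive imaginary axis, it follows from a classical zero count: a nonzero real function $\sum_jp_j(t)e^{s_jt}$, with polynomials $p_j$ and distinct real $s_j$, has fewer than $\sum_j(1+\deg p_j)$ real zeros [16, Part V, No. 75].

Fix such an $\omega\in O$, with the $|\omega_k|$ distinct and nonzero. If $M<2S$, linear algebra gives a nonzero $f$ that vanishes at all the times. So assume that $M=2S+\nu$, where $0\le\nu\le S-r$.

**ii) A submersion.** Let $E\subset\mathbb R^M$ be the $2S$-dimensional span of the sampled cosines and sines. For $k\le\nu$, let $\Pi_k$ be the span of the sampled functions $t\cos\omega_kt$ and $t\sin\omega_kt$. By i), any $p$ of these spaces span a space of dimension $\min(2p,\nu)\ge p$ modulo $E$. By Rado's theorem [17], this is precisely the condition for the existence of vectors $\mathbf p_k\in\Pi_k$ that are independent modulo $E$.

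Since $\partial f/\partial\omega_k=t(\beta_k\cos\omega_kt-\alpha_k\sin\omega_kt)$, we can choose $(\alpha_k,\beta_k)$ for $k\le\nu$ so that the samples of this derivative equal $\mathbf p_k$. By i), the other $S-\nu\ge r$ pairs of coefficients can be chosen to make $f$ vanish at the repeated times. At the resulting point, the map from $(\alpha,\beta,\omega)$ to the $M$ samples is a submersion.

**iii) Reaching the lattice.** Let $Y\subset\mathbb R^M$ consist of the vectors that vanish at the repeated times. Its dimension is $M-r\ge S$. By ii), the samples attainable with $\omega\in O$ contain a ball of $Y$. They are closed under scaling, so they contain arbitrarily large balls of $Y$. One of these contains a nonzero vector whose entry at each unrepeated time $t_l$ lies in $\mu_l\mathbb Z$. ∎

**Theorem 2.** *Let $K\ge2$ be even, and let $I\subset(0,\infty)$ be a nonempty open interval. For any $N\le3K$ prescribed times and thresholds, there are distinct $g,h\in\mathcal S_K$ that have all their positive frequencies in $I$ and give the same modulo samples.*

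*Proof.* Apply Lemma 3 with $S=K$ and $\mu_l=2\lambda_l$. Take $O\subset I^K$ such that the $2K$ nodes $e^{\pm\jmath\omega_kT}$ are distinct throughout $O$. Let $g$ be the sum of the first $K/2$ sinusoids of $f$, and put $h=g-f$. ∎

Theorems 1 and 2 show that the least number of samples that identifies $\mathcal S_K$ is exactly $3K+1$. The last result explains why the channels in (2) have to be short.

**Theorem 3.** *Let $K\ge2$ be even, and suppose that a non-adaptive set of modulo samples identifies $\mathcal S_K$.*

*(a) For every $\tau$, more than $3K/2$ of the samples lie off the grid $\tau+T\mathbb Z$. In particular, if there are $3K+1$ samples in all, no such grid carries more than $3K/2$ of them.*

*(b) The samples cannot come from just two channels of period $T$ with one threshold each, even if the channels are infinitely long.*

*Proof.* (a) Suppose that at most $3K/2$ samples lie off the grid, and put $s(t)=\sin(\pi(t-\tau)/T)$. Apply Lemma 3 to these samples, with $S=K/2$, $\mu_l=2\lambda_l/|s(t_l)|$ and distinct nodes $e^{\pm\jmath\omega_kT}$. Call the resulting signal $f_0$.

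The nonzero signal $sf_0$ vanishes on the grid and lies in $2\lambda_l\mathbb Z$ at every other sampling time. It equals $g-h$, where $g$ collects the frequencies $\pm(\omega_k+\pi/T)$ and $h$ collects the frequencies $\pm(\omega_k-\pi/T)$. Each has its nodes among the distinct numbers $-e^{\pm\jmath\omega_kT}$. So $g,h\in\mathcal S_K$, and they give the same samples.

(b) Let the delays be $\tau_0,\tau_1$ and the thresholds $\lambda_0,\lambda_1$. By (a), the two grids differ. The signal

$$
f(t)=2\lambda_0\,\frac{\sin\big(\pi(t-\tau_1)/T\big)}{\sin\big(\pi(\tau_0-\tau_1)/T\big)}\,\cos\frac{\pi(t-\tau_0)}{2T}
$$

takes values in $\{0,\pm2\lambda_0\}$ on the first grid and vanishes on the second. It is the difference of two sinusoids with frequencies $\pi/(2T)$ and $3\pi/(2T)$, both of which belong to $\mathcal S_K$. ∎

## V. Conclusion

For real signals with $K$ nonzero frequencies that do not collide under aliasing, the $6K+4$ samples of [1] can be reduced to $3K+1$, and no further. The optimum is attained for almost all delays by four channels, with one threshold, at any sampling rate and with no bound on amplitude or bandwidth.

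Several questions remain. We do not know whether three channels can attain $3K+1$, although two cannot identify the class at all. Lemma 2 uses conjugate symmetry, so Theorem 1 does not cover complex-valued signals. Finally, the proof neither exhibits specific good delays nor provides an efficient decoder, and it makes no claim about noise.
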